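# Solving Discounted Stochastic Games with Separately Trained Partners: Near-Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what it costs to add a second learner to one side of a discounted turn-based zero-sum stochastic game. Let $\beta=(1-\gamma)^{-1}$. Sidford, Wang, Yang and Ye showed that two opponents, each working alone with a generative model, can find $\epsilon$-optimal stationary strategies from $\tilde O(\beta^3\epsilon^{-2})$ samples per state-action pair. This is also the rate for a Markov decision process (MDP). We prove that it does not extend to two partners who divide the max-player's states and sample independently. They need $\tilde\Omega(\beta^5\epsilon^{-2})$ samples per pair, even with mixed strategies and a shared random seed, and this many suffice. Removing the opponent leaves the rate unchanged for pure strategies. For mixed strategies it lowers the rate to $\tilde\Theta(\beta^4\epsilon^{-2})$ when $\epsilon<\min(1,\beta/|\mathcal S|)$. Thus, for separately trained partners, games need polynomially more samples than MDPs.

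## 1 Introduction

In this paper we study agents who learn apart and then play together in a turn-based stochastic game. Sidford, Wang, Yang and Ye (2019) proved that zero-sum games of this kind can be solved from a generative model at the MDP rate. Their algorithm computes each side's strategy in a separate run, and the two runs need no common data. Their rate is optimal up to logarithms, so the remaining question is its scope. They express the hope that MDP guarantees will carry over to further multi-agent settings at little cost.

We consider the smallest such extension. The game and the objective stay the same, but the max-player's states are divided between two partners. Each partner has a simulator of the whole game and draws its own samples.

Two methods suggest themselves. First, each partner can solve the game and keep its own part of the solution. However, splicing two $\epsilon$-optimal pure strategies is only guaranteed to give a $\beta\epsilon$-optimal one, and compensating costs a factor $\beta^2$ in samples. A similar loss arises when a single learner acts greedily on estimated values, and there it is avoidable (Sidford et al., 2018, 2019). Second, the partners can run a replicable algorithm, so that they obtain the same solution. Known replicable algorithms pay an extra factor of at least $|\mathcal S|$. This leads to the question:

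*Can two partners who learn separately match the sample complexity of two opponents who learn separately?*

We show that they cannot. The full factor $\beta^2$ is necessary, up to logarithms, for every algorithm. One factor of $\beta$ can be recovered if the partners may mix and there is no opponent.

### 1.1 The Model

A game is a tuple $(\mathcal S_{\min},\mathcal S_{\max},\mathcal A,P,r,\gamma)$ with finite state set $\mathcal S=\mathcal S_{\min}\sqcup\mathcal S_{\max}$. The owner of the current state $s$ picks an action $a$. The max-player receives $r(s,a)\in[0,1]$, and the next state is drawn from $P(\cdot|s,a)$. An MDP is a game with $\mathcal S_{\min}=\emptyset$.

All strategies are stationary. A *pure* strategy assigns an action to each state of its owner, and a *mixed* strategy assigns a distribution over actions. For a max-player strategy $\pi$, let $v^\pi(s)$ be its expected discounted reward from $s$ against a best response. Let $v^*=\max_\pi v^\pi$. As in Sidford et al. (2019), $\pi$ is *$\epsilon$-optimal* if $v^\pi\ge v^*-\epsilon$ at every state.

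A *split game* also specifies a partition $\mathcal S_{\max}=\mathcal S_1\sqcup\mathcal S_2$. A *protocol* is a pair of algorithms, possibly different, that know everything except $P$. Partner $j$ adaptively draws samples from any state-action pairs of the game and outputs a strategy on $\mathcal S_j$. The partners' simulators are independent, and the partners do not communicate. They may or may not have a *shared seed*, which is a common random string.

The protocol *succeeds* if the two outputs together form an $\epsilon$-optimal strategy. It uses *$m$ samples per pair* if neither partner ever draws more than $m$ samples from one state-action pair.

### 1.2 Our Results

**Theorem 1.1 (Main Theorem).** *Let $\beta$ exceed a sufficiently large constant, let $0<\epsilon\le\beta/80$, and let $|\mathcal A|\ge2$. Assume either that $|\mathcal S|\ge\beta$ and there is no shared seed, or that $|\mathcal S|\ge\beta^3$. To succeed with probability $2/3$ on every instance, a protocol needs the following number of samples per pair:*

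1. *$\Omega(\beta^5\epsilon^{-2})$ for pure strategies in split MDPs;*
2. *$\Omega(\beta^4\epsilon^{-2})$ for mixed strategies in split MDPs;*
3. *$\Omega(\beta^5\epsilon^{-2}/\log^2\beta)$ for mixed strategies in split games.*

*Without a shared seed, the worst-case total number of samples is at least $\lfloor|\mathcal S|/\beta\rfloor$ times the respective bound.*

All three exponents are attained.

**Theorem 1.2.** *There are polynomial-time protocols without a shared seed that succeed with probability $1-\delta$ and use:*

- *(a) $\tilde O(\beta^5\epsilon^{-2})$ samples per pair and pure strategies, in split games with $\epsilon<\beta$;*
- *(b) $\tilde O(\beta^4\epsilon^{-2}+|\mathcal S|\beta^3\epsilon^{-1})$ samples per pair and mixed strategies, in split MDPs with $\epsilon<1$.*

For $\epsilon<\min(1,\beta/|\mathcal S|)$ and sizes as in Theorem 1.1, the complexity per pair is therefore $\epsilon^{-2}$ times the entry below, up to logarithms.

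| Setting | Pure | Mixed |
|---|---|---|
| One learner, with or without an opponent (previous work) | $\beta^3$ | $\beta^3$ |
| Two partners, no opponent | $\beta^5$ | $\beta^4$ |
| Two partners and an opponent | $\beta^5$ | $\beta^5$ |

Uneven sampling does not restore the single-learner rate. With two actions and no shared seed, cases 1 and 3 require $\tilde\Omega(|\mathcal S|\beta^4\epsilon^{-2})$ samples in total, whereas one learner needs $\tilde O(|\mathcal S|\beta^3\epsilon^{-2})$.

We do not determine the optimal total, or whether the second term in (b) is necessary. Our lower bounds concern stationary strategies. They do not apply to partners who use the history of play to signal to each other.

### 1.3 Notations and Preliminaries

**Notation:** Inequalities between vectors are entrywise. The symbol $C$ denotes absolute constants, and $\tilde O$ hides factors polylogarithmic in $|\mathcal S||\mathcal A|\beta/(\epsilon\delta)$. We write $Q^*=r+\gamma Pv^*$. In an MDP, $r^\pi$ and $P^\pi$ are the reward vector and the transition matrix of $\pi$.

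**Occupancy:** A *stopped run* of $\pi$ follows $\pi$ and halts before each step with probability $1-\gamma$. Let $\omega^\pi$ be the law of its endpoint when the start is uniform. Then
$$\omega^\pi(s')=\frac{1-\gamma}{|\mathcal S|}+\gamma\sum_s\omega^\pi(s)P^\pi(s'|s).\tag{1}$$

**The single-learner algorithm:** We use the following as a black box.

**Theorem 1.3 (Sidford et al., 2019).** *For $\epsilon\in(0,1)$, a pure $\epsilon$-optimal max-player strategy can be computed with probability $1-\delta$ from $\tilde O(\beta^3\epsilon^{-2})$ samples per pair, in time nearly linear in the number of samples.*

**Functional inequalities:** For $f\ge0$ let $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The variational formula for entropy gives
$$\mathbb E[fh]\le\operatorname{Ent}(f)+\mathbb Ef\cdot\log\mathbb Ee^h.\tag{2}$$
Under the uniform measure on $[0,5]^d$, smooth functions satisfy
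$$\operatorname{Ent}(f^2)\le8\,\mathbb E\|\nabla f\|^2.\tag{3}$$
This is the Gaussian logarithmic Sobolev inequality (Gross, 1975), transported coordinatewise by $5\Phi$, where $\Phi$ is the normal distribution function. Finally, a vector $N$ of independent Poisson variables satisfies the Poincaré inequality (see Bobkov and Ledoux, 1998)
$$\operatorname{Var}f(N)\le\sum_j\mathbb E[N_j]\,\mathbb E\big(f(N+e_j)-f(N)\big)^2=\mathbb E\sum_jN_j\big(f(N)-f(N-e_j)\big)^2.\tag{4}$$

### 1.4 Previous Work

For one learner, the rate $\beta^3\epsilon^{-2}$ goes back to Azar et al. (2013) and Sidford et al. (2018). Cui and Yang (2021) obtained it for turn-based games by a plug-in method. Zurek and Chen (2026) determined the nonadaptive MDP complexity up to constants. These results say nothing about combining the outputs of independent runs.

The closest work is on replicability. Karbasi et al. (2023) give algorithms whose independent runs return equal or similar policies. Their upper bounds for policies scale as $\beta^5$, while their lower bound, for a restricted class of algorithms, scales as $\beta^3$. Hopkins et al. (2025) show that exact replicability in finite-horizon MDPs costs a factor $|\mathcal S|$ under parallel sampling. Those lower bounds assume that the outputs must agree. We require only that the joint strategy be good.

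In common-interest games, Brafman and Tennenholtz (2003) coordinate agents by running one deterministic algorithm on common observations. Hu et al. (2020) study failures of separately trained agents caused by symmetries. Our partners share all labels and may fix any convention in advance, so their difficulty is purely statistical.

Several of our tools have precedents:

- The obstruction in case 1 parallels the many rounds needed for loop-free routing updates (Ludwig et al., 2015).
- Lemma 4.2 is an elementary relative of the Carne–Varopoulos bound (Carne, 1985).
- Proposition 4.4 is in the spirit of lower bounds on agreement from correlated data (Bogdanov and Mossel, 2011; Hopkins et al., 2024).
- Lemma 4.5 adds exponential weights to occupancy mixing (Derman and Strauch, 1966).
- Our algorithm uses the Poisson estimator of an exponential (see Beskos et al., 2006) and stabilization by subsampling (see Soloff et al., 2024). Lemma 4.7 borrows the entropy argument of Impagliazzo et al. (2014).

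## 2 Technique Overview

**Forcing Agreement on a Number:** A token sits in a corridor of length $\Theta(\beta)$ with an exit at each end. The partners own alternate positions, and staying inside forever is worse than either exit. A good pure strategy therefore points left before some threshold and right after it. As the value of one exit changes by $\Theta(\epsilon)$, the threshold must cross the whole corridor. For intermediate values its location matters little. However, the partners must place it at nearly the same spot, or they pass the token back and forth forever. This forces them to estimate the exit value to accuracy $\epsilon/\beta$.

**Mixing and the Opponent:** Mixed strategies can blur the threshold. A random walk covers distance about $\sqrt\beta$ in $\beta$ steps, and we show that a block of this length must still commit to a direction. That leaves $\sqrt\beta$ possible thresholds, and hence accuracy $\epsilon/\sqrt\beta$. An opponent who may lengthen each move forces commitment in blocks of length only $O(\log\beta)$.

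**A Stable Target Strategy:** For the upper bound in MDPs, both partners estimate one mixed strategy that does not depend on their data. We build it from the output distribution of Theorem 1.3, weighting each output by its occupancy and by the exponential of its value. A total-variance argument shows that relative errors of $\beta^{-1/2}$ in the action probabilities are harmless. The weights have polynomially large relative variance, so fresh samples for every trial would be too costly. Instead we reuse a pool only $\tilde O(\beta)$ times larger than one trial needs.

## 3 Sample Complexity of Split Games

**The Hard Instance.** Given a block length $\ell$, let $n=\lfloor\beta/(32\ell)\rfloor$ and $L=2n\ell\le\beta/16$. A *corridor* has positions $1,\dots,L$, divided into $2n$ consecutive blocks of length $\ell$. The partners own alternate blocks. Each position has actions *left* and *right*. The three cases of Theorem 1.1 use the following variants.

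1. Take $\ell=1$. The two actions lead from $i$ to $i-1$ and $i+1$. The exits are $0$ and $L+1$.
2. Use the same moves, with $\ell=2w+1$ and $w=\lceil2\sqrt\beta\rceil+2$.
3. Take $\ell=\lceil\log_2(2\beta)\rceil$ and add min-player states $i^-,i^+$ for $1\le i\le L$. The actions at $i$ lead to $(i-1)^-$ and $(i+1)^+$. At $i^\pm$ the opponent either *stops*, moving to $i$, or *continues*, moving to $(i\pm1)^\pm$. The exits are $0^-$ and $(L+1)^+$.

Every move above pays $1/2$. The left exit is absorbing and pays $1/2+8\epsilon/\beta$, so its value is $\beta/2+8\epsilon$.

At the right exit, one action pays $1$, falls with probability $\rho$ into an absorbing sink with reward zero, and otherwise stays put. The other action pays $0$ and falls surely. Partner 1 owns the exits and the sink. We parametrize $\rho$ by $\theta\in[0,5]$ through the value of the right exit:
$$\frac1{1-\gamma+\gamma\rho(\theta)}=\frac\beta2+4\epsilon\theta .$$
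This is the only unknown transition. The right side lies in $[\beta/2,3\beta/4]$. Hence $\gamma\rho\in[1/(3\beta),1/\beta]$ and $|\rho'|\le16\epsilon/(\gamma\beta^2)$. One sample thus has Fisher information
$$\frac{(\rho')^2}{\rho(1-\rho)}\le I:=\frac{C\epsilon^2}{\beta^3}.\tag{5}$$

A corridor has at most $3L+3\le\beta$ states. The instance consists of $d$ disjoint corridors with parameters $\theta\in[0,5]^d$. We pad it to the required size with absorbing states and copies of known actions.

**The Full Algorithm.** For Theorem 1.2(b), put
$$\tau=\frac{\epsilon}{18+8\log(2|\mathcal S|)},\qquad\eta=\frac\tau{\beta^2},\qquad\kappa=\beta^{-1/2}.$$
Each partner replaces every sample by a uniformly random state with probability $\eta$. The resulting *smoothed MDP* has all transition probabilities at least $\eta/|\mathcal S|$.

> **Algorithm 1: one trial in the smoothed MDP.**
> 1. Obtain a pure strategy $\Pi$ from Theorem 1.3, with accuracy $\tau$ and failure probability $1/2$.
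> 2. Let $x$ be the endpoint of a stopped run of $\Pi$ from a uniform state.
> 3. Draw $J\sim\operatorname{Poisson}(\beta^2/\tau^2)$. Make $J$ stopped runs of $\Pi$ from $x$, with endpoints $y_1,\dots,y_J$.
> 4. Set $G=\prod_{j=1}^J\big(1+\tau\,r(y_j,\Pi(y_j))/\beta\big)$.
> 5. Return the table $X(s,a)=\mathbf 1\{x=s\}\,G\,\big((1-\eta)\mathbf 1\{\Pi(s)=a\}+\eta/|\mathcal A|\big)$.

A partner draws a *pool* of $\operatorname{Poisson}(km_0)$ samples from each pair and averages $B$ trials on it. Each trial keeps every pooled sample independently with probability $1/k$ and reads the kept samples of each pair in random order. It returns zero if they run out.

The partner takes the entrywise median $\hat\mu$ of these averages over $O(\log(2|\mathcal S||\mathcal A|/\delta))$ independent pools. On its own states it plays $\pi(a|s)\propto\hat\mu(s,a)$. The parameters $m_0,k,B$ are set in Section 4.5.

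**Proof Sketch of Theorems 1.1 and 1.2:** Section 4.1 shows that success forces the partners to agree, within one, on an integer that moves from $0$ to $n$ as $\theta$ varies. Section 4.2 shows that such agreement costs $\Omega(n^2/I)$ samples. Section 4.3 shows that the normalized mean of $X$ is near-optimal and tolerates relative error $\kappa$. Section 4.4 shows that $k=\tilde O(\kappa^{-2})$ suffices to estimate this mean.

## 4 Proof of Main Results

### 4.1 Good Strategies Imply Agreement

**Proposition 4.1.** *In each variant of the corridor there are integers $R^1,R^2\in\{0,\dots,n\}$, with $R^j$ determined by partner $j$'s strategy alone, such that every $\epsilon$-optimal joint strategy (pure, in case 1) satisfies*
$$|R^1-R^2|\le1,\qquad R^1=R^2=0\ \text{ if }\theta\le1,\qquad R^1=R^2=n\ \text{ if }\theta\ge4.$$

For case 2 we need the fact that a walk cannot be fast in both directions. Let $p_i$ be the probability of choosing *right* at $i$, and let $q_i=1-p_i$. Let $H(x,y)=\mathbb E_x\gamma^{T_y}$, where $T_y$ is the hitting time of $y$ and $\gamma^\infty=0$.

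**Lemma 4.2.** *In case 2, if positions $x<y$ satisfy $y-x=w$, then $\min(H(x,y),H(y,x))<1/3$.*

*Proof.* Suppose both are at least $1/3$. For $x\le i\le y$ put $f_i=H(i,y)$ and $g_i=H(i,x)$. The walk cannot skip positions, so $f_i\le\gamma f_{i+1}$ and $g_{i+1}\le\gamma g_i$. Thus both sequences lie in $[1/3,1]$. The increments $A_i=f_{i+1}-f_i$ and $B_i=g_i-g_{i+1}$ are positive, and $\sum_i(A_i+B_i)\le4/3$.

For $x<i<y$ we have $f_i=\gamma(p_if_{i+1}+q_if_{i-1})$, and likewise for $g$. Hence
$$p_iA_i-q_iA_{i-1}\ge\frac1{3\beta},\qquad q_iB_{i-1}-p_iB_i\ge\frac1{3\beta}.$$
Multiply these by $B_{i-1}$ and $A_{i-1}$ respectively, add, and use $p_i\le1$. This gives $A_iB_{i-1}-A_{i-1}B_i\ge(A_{i-1}+B_{i-1})/(3\beta)$, or equivalently
$$\frac{A_i}{A_i+B_i}-\frac{A_{i-1}}{A_{i-1}+B_{i-1}}\ge\frac1{3\beta(A_i+B_i)}.$$
Sum over the $w-1$ interior positions. The left side telescopes to at most $1$. By Cauchy–Schwarz, the right side is at least $(w-1)^2/(4\beta)>1$, a contradiction. ∎

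*Proof of Proposition 4.1.* Fix an $\epsilon$-optimal joint strategy, any opponent strategy and any starting position. Let $h_-$ and $h_+$ be the expectations of $\gamma^T$, where $T$ is the hitting time of the left and the right exit respectively. Then $h_-+h_+\le1$, and the payoff is at most $\beta/2+4\epsilon(2h_-+\theta h_+)$.

Always moving toward the better exit reaches it within $2L$ steps, whatever the opponent does, and $\gamma^{2L}\ge7/8$. Therefore
$$2h_-+\theta h_+\ge\tfrac78\max(2,\theta)-\tfrac14\ge\tfrac34\max(2,\theta).$$
It follows that
$$h_-+h_+\ge\tfrac34,\qquad h_-\ge\tfrac12\ \text{ if }\theta\le1,\qquad h_+\ge\tfrac12\ \text{ if }\theta\ge4.\tag{6}$$

We will label each block *left* or *right*, using only the strategy on that block, and prove two claims.

- (i) No right block is immediately followed by a left block.
- (ii) If $\theta\le1$ all blocks are left, and if $\theta\ge4$ all blocks are right.

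Let $R^j$ count partner $j$'s right blocks. By (i) the right blocks form a suffix. Since ownership alternates, the two claims imply the proposition.

*Case 1.* Label each position by its action. A violation of (i) is a two-cycle, on which $h_-=h_+=0$. From a right position $h_-=0$, and from a left position $h_+=0$. Both claims follow from (6).

*Case 2.* Consider a block with center $c$ and ends $c\pm w$. Start at $c$, and let $T$ be the first time at an end. Let $u_\pm=\mathbb E[\gamma^T;\text{ that end is }c\pm w]$. Label the block right if $u_+\ge u_-$, and left otherwise.

By (6), $u_++u_-\ge3/4$. So a right block has $H(c,c+w)\ge3/8$, and Lemma 4.2 gives $H(c+w,c)<1/3$. Hence $h_-<1/3$ from its last position. Symmetrically, $h_+<1/3$ from the first position of a left block, and from every earlier position. With (6) this proves (ii). A violation of (i) would give $h_-+h_+<2/3$ at the last position of the right block, contradicting (6).

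*Case 3.* Label a block right if $\prod q_i\le\prod p_i$, with products over the block, and left otherwise. Since $p_iq_i\le1/4$, the smaller product is at most $2^{-\ell}$.

For (ii), start at the last position of a right block. Let the opponent continue at every state $i^+$ and stop at every state $i^-$. Reaching the left exit then requires choosing *left* throughout the block, so $h_-\le2^{-\ell}<1/2$. Left blocks are symmetric.

For (i), suppose a right block $U$ is followed by a left block $V$. Let the opponent continue at $i^+$ for $i\in U$ and at $i^-$ for $i\in V$, and stop elsewhere. A right move in $U$ now sends the token to the first position of $V$. A left move in $V$ sends it to the last position of $U$.

Start at the last position of $U$. To escape, the token must cross all of $U$ by consecutive left moves, or all of $V$ by consecutive right moves. The probability that such a crossing begins at a given time is at most $2^{-\ell}$. Thus $h_-+h_+\le\sum_{t\ge0}\gamma^t2^{-\ell}\le1/2$, contradicting (6). ∎

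### 4.2 Agreement Requires Samples

Write $R^j_c$ for partner $j$'s count in corridor $c$. Let $m_c$ be the number of samples that partner 1 draws from the unknown transition of that corridor. Let $\Lambda_c$ be the sum of their scores, that is, of the derivatives of their log-likelihoods in $\theta_c$.

The number of samples is bounded and the scores are martingale differences. So by (5), every bounded function $f$ of partner 1's samples and coins satisfies
$$\partial_c\,\mathbb E_\theta f=\mathbb E_\theta[f\Lambda_c],\qquad\mathbb E_\theta\Lambda_c^2\le I\,\mathbb E_\theta m_c.\tag{7}$$
In both propositions below, the protocol succeeds with probability at least $2/3$ for every $\theta$.

**Proposition 4.3.** *Without a shared seed, for each $c$ the average of $\mathbb E_\theta m_c$ over $\theta\in[0,5]^d$ is at least $n^2/(900I)$.*

*Proof.* Fix all parameters except $\theta_c$. For $1\le t\le n$ let $G_t(\theta_c)=\Pr_\theta[R^1_c\ge t]$. By Proposition 4.1, $G_t(0)\le1/3$ and $G_t(5)\ge2/3$.

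For fixed $\theta$, the counts $R^1_c$ and $R^2_c$ are independent, and they differ by at most one with probability at least $2/3$. So some integer $z$ satisfies $\Pr_\theta[|R^1_c-z|\le1]\ge2/3$. Then only $G_z$ and $G_{z+1}$ can lie in $(1/3,2/3)$. By (7), $|G_t'|\le\sqrt{I\,\mathbb E_\theta m_c}$. Hence
$$\frac n3\le\sum_{t=1}^n\int_0^5|G_t'|\,\mathbf 1\{\tfrac13<G_t<\tfrac23\}\,d\theta_c\le2\int_0^5\sqrt{I\,\mathbb E_\theta m_c}\,d\theta_c .$$
Apply Cauchy–Schwarz and average over the other parameters. ∎

A shared seed lets the partners jump from $0$ to $n$ at a random value of $\theta_c$, so that they disagree only rarely in one corridor. We rule this out by using many corridors.

**Proposition 4.4.** *Let $d=n^2$, with $n$ sufficiently large. Even with a shared seed, a protocol using $m$ samples per pair has $m=\Omega(n^2/I)$.*

*Proof.* Give each partner exactly $m$ samples from every unknown transition in advance. Draw $\theta$ uniformly, and fix all random coins so that the success probability remains at least $2/3$. The vectors $x^j=(R^j_c/n)_{c\le d}$ are independent given $\theta$. On success, $\|x^1-x^2\|_2^2\le d/n^2=1$.

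Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and define
$$\Psi^j_z(\theta)=\mathbb E_\theta\sqrt{\varphi(z-x^j)},\qquad z\in\mathbb R^d.$$
By Jensen's inequality, $\int\Psi^j_z(\theta)^2\,dz\le1$.

*Upper bound on entropy.* Given $\theta$, the scores $\Lambda_c$ are now independent and centered, with variance at most $mI$. Bessel's inequality and (7) give $\|\nabla\Psi^1_z(\theta)\|^2\le mI\,\mathbb E_\theta\varphi(z-x^1)$. By (3), with entropy taken over $\theta$,
$$\int\operatorname{Ent}\big((\Psi^1_z)^2\big)\,dz\le8mI.$$

Let $\xi_c=-1$ if $\theta_c\le1$, let $\xi_c=1$ if $\theta_c\ge4$, and let $\xi_c=0$ otherwise. Define
$$\mathcal E=\Big\{(\theta,z):\sum_c\xi_c\operatorname{sign}(z_c-\tfrac12)\ge\frac d{10}\Big\},\qquad\alpha=\mathbb E\int\mathbf 1_{\mathcal E}\,\Psi^1_z(\theta)^2\,dz.$$
For fixed $z$, Hoeffding's inequality bounds the probability of $\mathcal E$ over $\theta$ by $e^{-d/200}$. Apply (2) with $f=(\Psi^1_z)^2$ and $h=(d/200)\mathbf 1_{\mathcal E}$, and integrate over $z$. We obtain
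$$\alpha d/200\le8mI+\log2.\tag{8}$$

*Lower bound on $\alpha$.* We have $\sqrt{\varphi(z-x)\varphi(z-x')}=e^{-\|x-x'\|^2/8}\varphi(z-\frac{x+x'}2)$. Let $Z$ be an independent standard Gaussian vector. Cauchy–Schwarz and conditional independence give
$$\sqrt\alpha\ge\mathbb E\int\mathbf 1_{\mathcal E}\,\Psi^1_z\Psi^2_z\,dz=\mathbb E\Big[e^{-\|x^1-x^2\|^2/8}\,\mathbf 1_{\mathcal E}\big(\theta,\tfrac{x^1+x^2}2+Z\big)\Big].$$

With probability at least $2/3-o(1)$ as $d\to\infty$, the protocol succeeds and at least $d/3$ of the $\xi_c$ are nonzero. Condition on such $\theta,x^1,x^2$. For each nonzero $\xi_c$, Proposition 4.1 gives $x^1_c=x^2_c=(1+\xi_c)/2$. The corresponding summands in $\mathcal E$ are then independent signs with mean $2\Phi(1/2)-1>0.38$. Since $0.38/3>1/10$, the event $\mathcal E$ holds with conditional probability $1-o(1)$.

Thus $\sqrt\alpha\ge e^{-1/8}(2/3-o(1))\ge1/2$, and (8) gives $mI=\Omega(d)$. ∎

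### 4.3 A Stable Near-Optimal Strategy

This subsection concerns MDPs. We first turn a distribution over pure strategies into one mixed strategy that is good from every state.

**Lemma 4.5.** *Let $\Pi$ be a random pure strategy and let $\tau>0$. Define*
$$\nu(s,a)=\mathbb E\big[\omega^\Pi(s)\,e^{v^\Pi(s)/\tau}\,\mathbf 1\{\Pi(s)=a\}\big],\qquad\nu(s)=\sum_a\nu(s,a),$$
*and $\bar\pi(a|s)=\nu(s,a)/\nu(s)$. Then for every state $s$,*
$$v^{\bar\pi}(s)\ge\tau\log\mathbb Ee^{v^\Pi(s)/\tau}-\tau\log|\mathcal S|.$$

*Proof.* Rescale the rewards so that $\tau=1$. Add a terminal state $\dagger$ with value $0$. Put $\tilde P(s'|s,a)=\gamma P(s'|s,a)$ for $s'\in\mathcal S$, and $\tilde P(\dagger|s,a)=1-\gamma$. We consider only pairs with $\nu(s,a)>0$. For $s'\in\mathcal S\cup\{\dagger\}$ define
$$F(s,a,s')=\mathbb E\big[\omega^\Pi(s)\,e^{v^\Pi(s')}\,\mathbf 1\{\Pi(s)=a\}\big]>0.$$

When $\Pi(s)=a$, we have $v^\Pi(s)=r(s,a)+\sum_{s'}\tilde P(s'|s,a)v^\Pi(s')$. Hölder's inequality therefore gives
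$$\sum_{s'}\tilde P(s'|s,a)\log\frac{F(s,a,s')}{\nu(s,a)}\ge-r(s,a).\tag{9}$$
Multiplying (1) by $e^{v^\Pi(s')}$ and taking expectations gives, for $s'\in\mathcal S$,
$$\nu(s')=\frac{1-\gamma}{|\mathcal S|}\,\mathbb Ee^{v^\Pi(s')}+\sum_{s,a}\tilde P(s'|s,a)F(s,a,s').\tag{10}$$

Set $z(\dagger)=1$ and consider the linear system
$$\nu(s)z(s)=\sum_{a,s'}\tilde P(s'|s,a)F(s,a,s')z(s'),\qquad s\in\mathcal S.\tag{11}$$
In the unknowns $\nu(s)z(s)$, the matrix on the right is nonnegative, and by (10) its column sums are below $1$. The constant term $(1-\gamma)\mathbb E\omega^\Pi(s)$ is positive. So the system has a positive solution. Summing (11) over $s$ and using (10) yields
$$\sum_{s\in\mathcal S}z(s)\,\mathbb Ee^{v^\Pi(s)}=|\mathcal S|.$$
Hence $u=-\log z$ satisfies $u(s)\ge\log\mathbb Ee^{v^\Pi(s)}-\log|\mathcal S|$.

Equation (11) also says that $z(s)$ is the average of $F(s,a,s')z(s')/\nu(s,a)$ over $a\sim\bar\pi(\cdot|s)$ and $s'\sim\tilde P(\cdot|s,a)$. Jensen's inequality and (9) give $u\le r^{\bar\pi}+\gamma P^{\bar\pi}u$. Iterating gives $u\le v^{\bar\pi}$. ∎

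Next we show that a near-optimal strategy tolerates arbitrary relative errors of size $\kappa=\beta^{-1/2}$.

**Lemma 4.6.** *If $\pi^\circ$ is $\epsilon_0$-optimal, with $\epsilon_0>0$, and $|\pi-\pi^\circ|\le\kappa\pi^\circ$ entrywise, then $\pi$ is $8\epsilon_0$-optimal.*

*Proof.* Let $W=v^*-v^{\pi^\circ}$, so that $0\le W\le\epsilon_0$. Let $c(s)=\sum_a\pi^\circ(a|s)\big(v^*(s)-Q^*(s,a)\big)$. Then $W=c+\gamma P^{\pi^\circ}W$. Put $\psi(x)=x-x^2/(4\epsilon_0)$. This function is concave, vanishes at $0$, and has slope in $[1/2,1]$ on $[0,\epsilon_0]$.

Fix $s$. Let $\bar W$ and $\sigma^2$ be the mean and variance of $W$ under $P^{\pi^\circ}(\cdot|s)$. The mean of $\psi(W)$ under this law is $\psi(\bar W)-\sigma^2/(4\epsilon_0)$. Since $|P^\pi-P^{\pi^\circ}|\le\kappa P^{\pi^\circ}$ and $|\psi(W)-\psi(\bar W)|\le|W-\bar W|$,
$$[P^\pi\psi(W)](s)\le\psi(\bar W)-\frac{\sigma^2}{4\epsilon_0}+\kappa\sigma\le\psi(\bar W)+\kappa^2\epsilon_0.$$
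Moreover,
$$\gamma\psi(\bar W)\le\psi(\gamma\bar W)=\psi\big(W(s)-c(s)\big)\le\psi(W(s))-c(s)/2.$$
Together these give $c/2\le\psi(W)-\gamma P^\pi\psi(W)+\kappa^2\epsilon_0$. As $v^*-Q^*\ge0$, telescoping yields
$$v^*-v^\pi\le(1+\kappa)\sum_{t\ge0}(\gamma P^\pi)^tc\le4(\epsilon_0+\beta\kappa^2\epsilon_0)=8\epsilon_0.\qquad∎$$

### 4.4 Estimating the Weights from One Pool

If a statistic has relative second moment $M$, averaging $k$ independent copies guarantees relative error $\sqrt{M/k}$. The next lemma replaces $\sqrt M$ by $\log M$ for the same amount of data.

**Lemma 4.7.** *Let $N_j\sim\operatorname{Poisson}(k\lambda_j)$ be independent, with $\lambda_j\ge2$ for $j=1,\dots,D$. Given $N$, let $Y_j\sim\operatorname{Binomial}(N_j,1/k)$ independently. Suppose $f\ge0$, $\mathbb Ef(Y)=1$ and $\mathbb Ef(Y)^2\le M$. If $k\ge C\log(eMD)$, then $F(N)=\mathbb E[f(Y)\mid N]$ satisfies*
$$\mathbb E|F-1|\le C\log(eM)/\sqrt k.$$

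*Proof.* We apply (4) to $\sqrt F$. Let
$$\Gamma(N)=\sum_{j:N_j\ge1}N_j\big(\sqrt{F(N)}-\sqrt{F(N-e_j)}\big)^2.$$
If $F(N)=0$, then $f$ vanishes on $\{y\le N\}$ and $\Gamma(N)=0$. Otherwise, let $Q$ be the law of $Y$ given $N$, reweighted by $f/F(N)$. Let $K$ be its relative entropy with respect to the unweighted law, and let $K_j$ be the same quantity for the $j$th marginals. The unweighted law is a product, so $\sum_jK_j\le K$.

Put $b_j=\mathbb E_QY_j-N_j/k$. Decreasing $N_j$ by one multiplies the binomial probability of $y$ by $(N_j-y)/(N_j(1-1/k))$. Hence
$$\frac{F(N-e_j)}{F(N)}=1-\frac{b_j}{N_j(1-1/k)}.$$
Using $(1-\sqrt x)^2\le(1-x)^2$ and $k\ge2$, we get $\Gamma\le4F\sum_{j:N_j\ge1}b_j^2/N_j$.

A law with mean $N_jq$ has relative entropy at least $N_j\operatorname{kl}(q,p)$ from $\operatorname{Binomial}(N_j,p)$. Here $\operatorname{kl}$ is the binary relative entropy, and $\operatorname{kl}(q,p)\ge(q-p)^2/(2\max(p,q))$. Thus
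$$b_j^2\le2N_jK_j\qquad\text{and}\qquad b_j^2\le2K_j\big(N_j/k+|b_j|\big).$$
The second inequality implies $b_j^2\le4K_jN_j/k+4K_j^2$. Let $\mathcal B$ be the event that some $N_j<k$. Using the first bound on $\mathcal B$ and the last bound elsewhere,
$$\Gamma\le\frac{16}kF\,(K+K^2)+8FK\,\mathbf 1_{\mathcal B}.\tag{12}$$

By Jensen's inequality, $K\le\log\big(\mathbb E[f^2|N]/F^2\big)$. Hence $\mathbb E[Fe^{K/2}]\le\sqrt M$. Under the probability measure with density $F$, it follows that $\Pr[K\ge\log M+t]\le e^{-t/2}$. Therefore $\mathbb E[F(K+K^2)]\le C\log^2(eM)$.

The Poisson lower tail gives $\Pr[\mathcal B]\le De^{-k/4}$. So $\mathbb E[F\mathbf 1_{\mathcal B}]\le\sqrt{MD}\,e^{-k/8}\le k^{-2}$. By Cauchy–Schwarz, $\mathbb E[FK\mathbf 1_{\mathcal B}]\le C\log(eM)/k$.

Now (4) and (12) give $\operatorname{Var}\sqrt F\le C\log^2(eM)/k$. Since $\mathbb EF=1$, we conclude with
$$(\mathbb E|F-1|)^2\le4\,\mathbb E(\sqrt F-1)^2=8(1-\mathbb E\sqrt F)\le8\operatorname{Var}\sqrt F.\qquad∎$$

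### 4.5 Putting Everything Together

*Proof of Theorem 1.1.* In all three cases $n=\Theta(\beta/\ell)$, and $n$ is large when $\beta$ is. By (5),
$$n^2/I=\Theta(\beta^5\epsilon^{-2}\ell^{-2}).$$
Substituting $\ell=1$, $\ell=\Theta(\sqrt\beta)$ and $\ell=\Theta(\log\beta)$ gives the three rates.

Without a shared seed, take $d=\lfloor|\mathcal S|/\beta\rfloor$. Proposition 4.3 gives the bound per pair, and summing over corridors gives the total. If $|\mathcal S|\ge\beta^3$, then $n^2$ corridors fit and Proposition 4.4 applies. ∎

*Proof of Theorem 1.2(a).* Each partner runs Theorem 1.3 with accuracy $\epsilon/\beta$ and failure probability $\delta/2$. If its output $\pi$ is $\epsilon/\beta$-optimal, then for $s\in\mathcal S_{\max}$,
$$Q^*(s,\pi(s))\ge v^\pi(s)\ge v^*(s)-\epsilon/\beta.$$
So every action of the spliced strategy has $Q^*\ge v^*-\epsilon/\beta$. Every min-player action has $Q^*\ge v^*$. Summing these inequalities with discounting shows that the loss is at most $\epsilon$ against every opponent. ∎

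*Proof of Theorem 1.2(b).* Smoothing changes the value of every strategy by at most $\eta\beta^2=\tau$. We work in the smoothed MDP and pay $2\tau$ at the end.

*The target.* Consider Algorithm 1 with unlimited fresh samples. Given $\Pi$ and $x$, the rewards $r(y_j,\Pi(y_j))$ are independent, lie in $[0,1]$, and have mean $v^\Pi(x)/\beta$. The Poisson generating function gives
$$\mathbb E[G\mid\Pi,x]=e^{v^\Pi(x)/\tau},\qquad\mathbb E[G^2\mid\Pi,x]\le e^{1+2v^\Pi(x)/\tau}.$$
In the notation of Lemma 4.5, it follows that
$$\mu(s,a):=\mathbb EX(s,a)=(1-\eta)\nu(s,a)+\eta\,\nu(s)/|\mathcal A|.$$
Normalizing $\mu(s,\cdot)$ gives the strategy $\pi^\circ=(1-\eta)\bar\pi+\eta/|\mathcal A|$. Its value is within $\eta\beta^2=\tau$ of $v^{\bar\pi}$. Since $\Pi$ is $\tau$-optimal with probability at least $1/2$, Lemma 4.5 shows that $\pi^\circ$ is $\epsilon_0$-optimal for
$$\epsilon_0=\tau\big(2+\log(2|\mathcal S|)\big).$$

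*Moments.* By (1), $\omega^\Pi\ge1/(\beta|\mathcal S|)$. Hence
$$\mu(s,a)\ge\frac{\eta\,e^{v^*(s)/\tau-1}}{2\beta|\mathcal S||\mathcal A|},\qquad\mathbb EX(s,a)^2\le e^{1+2v^*(s)/\tau}.$$
Thus $\mathbb EX^2\le M\mu^2$ entrywise, where $M=4e^3(\beta|\mathcal S||\mathcal A|/\eta)^2$.

*A finite supply.* Put $\zeta=\kappa^2/(10^4M)$. Step 1 uses $\tilde O(\beta^3\tau^{-2})$ samples per pair. Except with probability $\zeta/2$, steps 2 and 3 make $\tilde O(\beta^2\tau^{-2})$ runs, each of length $\tilde O(\beta)$. We can therefore choose
$$m_0=\tilde O(\beta^3\tau^{-2})+2|\mathcal S|/\eta$$
so that a supply of $\operatorname{Poisson}(m_0)$ samples per pair runs out with probability at most $\zeta$. Let $X'$ equal $X$ when the supply suffices, and zero otherwise. By Cauchy–Schwarz, $0\le\mu-\mathbb EX'\le\kappa\mu/100$. In particular, $\mathbb EX'^2\le2M(\mathbb EX')^2$.

*The pool.* Let $N$ and $Y$ count the transitions $(s,a,s')$ in the pool and in one trial's supply. They have the law in Lemma 4.7, with $D=|\mathcal S|^2|\mathcal A|$ and $\lambda_{s,a,s'}=m_0P(s'|s,a)\ge2$. For each entry of the table, apply the lemma to $f(Y)=\mathbb E[X'|Y]/\mathbb EX'$. With $k=\tilde O(\beta)$ we get
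$$\mathbb E\big|\mathbb E[X'|N]-\mathbb EX'\big|\le\kappa\mu/100.$$

Take $B=\lceil10^4M/\kappa^2\rceil$. The trials are independent given $N$, so their average differs from $\mathbb E[X'|N]$ by at most $\kappa\mu/100$ in expectation. The three errors sum to at most $0.03\,\kappa\mu$. By Markov's inequality, each entry of the average is within $\kappa\mu/3$ of $\mu$ with probability at least $0.9$.

*Conclusion.* After taking medians, both partners have $|\hat\mu-\mu|\le\kappa\mu/3$ in all entries with probability at least $1-\delta/2$. Normalizing gives $|\pi-\pi^\circ|\le\kappa\pi^\circ$ at every state, whichever partner owns it. By Lemma 4.6, the loss in the original MDP is at most $8\epsilon_0+2\tau=\epsilon$.

Except with probability $\delta/2$, the pools contain $\tilde O(km_0)=\tilde O(\beta^4\epsilon^{-2}+|\mathcal S|\beta^3\epsilon^{-1})$ samples per pair. A partner who would exceed this cap, or whose $\hat\mu$ has a zero row, outputs an arbitrary strategy. The running time is polynomial in $|\mathcal S|$, $|\mathcal A|$, $\beta$, $1/\epsilon$ and $\log(1/\delta)$. ∎
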